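# The Computational Limits of Sparse Tensor SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse tensor singular value decomposition (SVD) estimates a tensor of low Tucker rank with row-sparse loadings from a noisy observation. Its statistical limits are known, but the available rate-optimal algorithms need a strong signal. We determine the best error attainable in polynomial time for every fixed order $d$ and all dimensions $p_j$, sparsities $s_j$ and ranks $r_j$, which may differ across modes and grow polynomially. When all modes have parameters $(p_0,s,r)$, the squared error is
$$r^d+rs^{d/2}+\min\{s^d,\ s\,p_0^{(d-1)/2},\ r\,p_0^{d/2}\}.$$
An estimator that knows neither the ranks nor the sparsities attains the general rate up to one logarithmic factor, with no condition on signal strength. Under the hypergraphic planted clique conjecture, no efficient estimator improves on it by a polynomial factor. We also prove an unconditional lower bound for low-degree polynomials. For estimating the $j$th loading matrix, we show that a squared signal-to-noise ratio of $s_j+\prod_i\min\{s_i,\sqrt{p_i}\}$ suffices up to a logarithm. Under the same conjecture it is necessary for a class of ranks that includes equal ranks of at most half the sparsity. Above this threshold in every mode, the statistical minimax rate is attained in polynomial time. This answers a question of Luo and Zhang (2022).

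## 1 Introduction

Many multiway data sets are described by a few latent factors, each involving a small part of the variables. In a longitudinal expression study, for example, a few genes may follow a few common trajectories in a subgroup of the subjects. The modes of such an array are rarely alike. One may be long and very sparse, another short and dense, and each has its own number of factors. *Sparse tensor SVD* (Zhang and Han, 2019) models this situation by giving each mode a dimension, a sparsity and a rank. It contains tensor principal component analysis (PCA) (Richard and Montanari, 2014), sparse low-rank matrix denoising (Yang, Ma and Buja, 2016), and tensor biclustering (Feizi, Javadi and Tse, 2017).

Earlier work falls into three groups. The first gives algorithms for sparse signals. Sun, Lu, Liu and Cheng (2017) analyzed a truncated tensor power method. Zhang and Han (2019) found the minimax rate of the sparse Tucker model and attained it efficiently, under conditions that include a squared signal-to-noise ratio of order $s_1\cdots s_d$ times a logarithm. The second group treats dense signals. For order three and dimension $p_0$, Zhang and Xia (2018) placed the computational threshold for the same ratio at $p_0^{3/2}$. The third group studies the complexity of sparse spikes. Luo and Zhang (2022) obtained matching bounds for a rank-one signal whose modes have comparable sizes and whose nonzero entries have comparable magnitudes. Choo and d'Orsi (2021) gave algorithms and low-degree lower bounds for symmetric spikes, and Fu and Sohn (2026) found a sharp low-degree estimation threshold for sparse tensor PCA. Luo and Zhang (2022, Section 6) asked for algorithms with optimal guarantees for sparse tensor SVD under the tight signal-to-noise requirement, without a constraint on the magnitudes. The effect of unequal modes and growing ranks on the best efficient error has, to our knowledge, also remained unknown.

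We address both questions. First, we give an explicit formula for the polynomial-time minimax error. It is attained by compressing the tensor repeatedly, either to the support of one mode or to its loading space. Each compression makes the next one cheaper, and the order in which they are performed matters. Second, we prove that the formula is optimal by a reduction from hypergraphic planted clique. The reduction adds many synthetic spikes to one hidden spike. An estimator cannot tell which spike is the hidden one, so estimating their sum reveals some of it. Third, we locate the signal-to-noise threshold for the loadings. As an illustration, take three modes of dimension $p_0$ with sparsities $(p_0^{1/3},p_0^{1/3},p_0)$. The sparse and dense conditions above require $p_0^{5/3}$ and $p_0^{3/2}$, whereas the threshold is $p_0^{7/6}$. None of our upper bounds involves a condition number or the magnitudes of individual entries.

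Section 2 sets out the model and the rates. Section 3 describes the estimators, and Section 4 states the upper and lower bounds. All proofs are in the Supplementary Materials.

## 2 Model

### 2.1 Sparse Tucker structure

Fix an order $d\ge2$. We observe
$$Y=X+Z\in\mathbb R^{p_1\times\cdots\times p_d},$$
where $Z$ has independent standard normal entries. Let $X_{(j)}$ be the mode-$j$ unfolding, whose rows are the $p_j$ slices of $X$ along mode $j$. The signal belongs to
$$\mathcal F=\{X:\ X_{(j)}\text{ has rank at most }r_j\text{ and at most }s_j\text{ nonzero rows},\ j=1,\dots,d\}.$$
Throughout, $1\le r_j\le s_j\le p_j$ and $r_j\le r_{-j}:=\prod_{i\ne j}r_i$. The last inequality holds for the Tucker rank of every tensor. A dense mode has $s_j=p_j$.

Let $\lambda_j$ be the $r_j$th singular value of $X_{(j)}$. When $\lambda_j>0$, the loading matrix $U_j$ is an orthonormal basis of the column space of $X_{(j)}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For orthonormal matrices of equal size, $\sin\Theta(\hat U,U)$ has the same nonzero singular values as $(I-\hat U\hat U^\top)U$. We put $p=\prod_jp_j$, $L=\log(ep)$ and $r_{\max}=\max_jr_j$. The constants $c$ and $C$ depend only on $d$ and may change from line to line.

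Without computational restrictions, the minimax squared error has order (Zhang and Han, 2019)
$$R_0=\prod_jr_j+\sum_js_j\{r_j+\log(ep_j/s_j)\}.$$

### 2.2 Two computational scales

For each mode define
$$q_j=\min\{p_j,s_j^2\},\qquad t_j=s_j/\sqrt{q_j}=\max\{1,s_j/\sqrt{p_j}\}.$$
For $w\ge1$, the *effective dimension at level $w$* is
$$n_j(w)=\begin{cases}q_j,& w\le\min\{t_j,r_j\},\\ s_j,& t_j<w\le r_j,\\ r_j,& w>r_j.\end{cases}$$
The three cases correspond to knowing nothing about the mode, knowing its support, and knowing its loading space. Our results are expressed through
$$A=\prod_j\sqrt{q_j},\qquad \Phi=\max_{1\le w\le r_{\max}}\ w\prod_j\sqrt{n_j(w)}. \tag{1}$$
The quantity $A$ is the energy that one spike can hide from efficient algorithms. The quantity $\Phi$ is the corresponding energy for the whole class. We will show that the polynomial-time minimax error is $R_0+\Phi$, up to subpolynomial factors.

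### 2.3 Special cases

If all modes have parameters $(p_0,s,r)$, then
$$\Phi=\max\Big\{rs^{d/2},\ \min\{s^d,\ s\,p_0^{(d-1)/2},\ r\,p_0^{d/2}\}\Big\}.$$
The middle term of the minimum is active when $\sqrt{p_0}<s<r\sqrt{p_0}$, a range that is empty at rank one. For matrices, the ratio of the efficient error to the statistical error is $1+\min\{s/r,\sqrt{p_0}/r,p_0/s\}$, up to subpolynomial factors. The gap therefore closes once $r$ reaches $\min\{s,\sqrt{p_0}\}$.

If all modes are dense and $r_1\le\cdots\le r_d$, then
$$\Phi=\max_j\ r_j\,(r_1\cdots r_{j-1}\,p_j\cdots p_d)^{1/2}.$$

Rank-one tensor biclustering has dimensions $(p_0,p_0,T)$ and sparsities $(s,s,T)$. In this case $\Phi=A=\min\{s^2,p_0\}\sqrt T$.

## 3 Estimation

### 3.1 Two compression operators

We use the standard device of splitting Gaussian noise; see, for example, Cai, Ma and Wu (2013). Let $K=6d+2$, and draw independent standard Gaussian tensors $G_1,\dots,G_K$ with average $\bar G$. The tensors $K^{-1/2}Y+G_k-\bar G$ are independent, with mean $K^{-1/2}X$ and standard Gaussian noise. The rescaling changes only constants. We therefore assume that $K$ independent copies of $Y$ are available, and call a copy *fresh* if it has not been used earlier in the run. Set $\ell=C_0L\ge 1$ for a sufficiently large $C_0=C_0(d)$.

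The first operator estimates a support. It extends the energy thresholding of Johnstone and Lu (2009) and Zhang and Han (2019). Let $T$ have size $m_1\times\cdots\times m_d$, and fix a mode $j$. For $I\subseteq[d]\setminus\{j\}$, an *$I$-section* of a mode-$j$ slice is a subarray obtained by also fixing the indices of the modes in $I$. It has $M_I=\prod_{i\notin I\cup\{j\}}m_i$ entries. The operator $\mathrm{Screen}_j$ keeps a slice if, for some $I$, one of its $I$-sections has squared norm greater than
$$M_I+2\sqrt{M_I\ell}+2\ell. \tag{2}$$
It returns the matrix $V$ whose columns are the coordinate vectors of the kept slices.

The second operator estimates a loading space from the mode-$j$ unfoldings of three independent copies.

> **Algorithm 1: $\mathrm{Subspace}_j$.** The input is three $a\times b$ unfoldings $B^{(1)},B^{(2)},B^{(3)}$.
>
> 1. If $a\le b$, set $S=[a]$ and go to step 3. Otherwise set $S=\emptyset$.
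> 2. Let $v$ be a leading right singular vector of the rows of $B^{(1)}$ outside $S$, with ties broken by a fixed rule. Add to $S$ every $i\notin S$ with $|(B^{(2)}v)_i|>\sqrt{2\ell}$. Repeat until nothing is added or $S=[a]$.
> 3. Take the left singular vectors of the row submatrix $B^{(3)}_S$ whose singular values exceed $\sqrt{|S|}+\sqrt b+\sqrt{2\ell}$. Pad them with zeros outside $S$, and return them as the columns of $V$.

Step 2 alternates an unconstrained rank-one fit with a truncation, as truncated power methods do (Yuan and Zhang, 2013; Sun et al., 2017; Sun and Li, 2019). It deflates by deleting the rows already found, so errors do not accumulate across rounds. This yields a spectral-norm bound that is free of the rank.

### 3.2 The estimators

Both estimators maintain orthonormal matrices $W_j\in\mathbb R^{p_j\times m_j}$, initially identities. Write $T_W=T\times_1W_1^\top\cdots\times_dW_d^\top$. To *apply* an operator to mode $j$, we run it on $Y_W$, using fresh copies, and replace $W_j$ by $W_jV$. Compressing one mode at a time is the principle of the sequentially truncated higher-order SVD (Vannieuwenhoven, Vandebril and Meerbergen, 2012). A *schedule* is a sequence of distinct operators from the $2d$ operators $\mathrm{Screen}_j$ and $\mathrm{Subspace}_j$.

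> **Algorithm 2: adaptive denoising.**
>
> 1. For each schedule, start from identities and apply its operators in order. All schedules use the same first $6d$ copies.
> 2. For each schedule, form the candidate $Y\times_1W_1W_1^\top\cdots\times_dW_dW_d^\top$ from copy $6d+1$. If some $W_j$ became empty, that run stops and its candidate is zero.
> 3. Return the candidate closest to copy $6d+2$ in Frobenius norm.

The second estimator takes the ranks and sparsities as input. Its steps 3 and 4 are one round of the double projection and thresholding of Zhang and Han (2019).

> **Algorithm 3: sparse tensor SVD.**
>
> 1. Apply $\mathrm{Screen}_j$ to every mode with $s_j^2\le p_j$.
> 2. Keeping $W$ fixed, run $\mathrm{Subspace}_j$ for each $j$ on three fresh compressed copies, obtaining $V_j$. Complete $W_jV_j$ to an orthonormal matrix $\tilde U_j$ with $r_j$ columns. If $V_j$ has too many columns, or some $W_i$ is empty, choose $\tilde U_j$ arbitrarily.
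> 3. Put $\tilde U_{-j}=\bigotimes_{i\ne j}\tilde U_i$. From a fresh copy, take an orthonormal $Q_j\in\mathbb R^{r_{-j}\times r_j}$ whose span contains the rows of $\tilde U_j^\top Y_{(j)}\tilde U_{-j}$.
> 4. From a fresh copy, form $Y_{(j)}\tilde U_{-j}Q_j$. Set all but its $s_j$ rows of largest norm to zero, obtaining $F_j$. Let $\hat U_j$ have $r_j$ orthonormal columns whose span contains the columns of $F_j$.
> 5. From a fresh copy, return $\hat X=Y\times_1\hat U_1\hat U_1^\top\cdots\times_d\hat U_d\hat U_d^\top$.

### 3.3 Tuning and computation

Algorithm 2 needs only the noise level. The number of schedules depends only on $d$, and each call to Algorithm 1 uses at most $a+2$ matrix SVDs. Both estimators thus run in time polynomial in $p$. As is customary, we allow real arithmetic, Gaussian sampling and matrix SVDs at polynomial cost. Ma and Wu (2015) discuss the discretization of such models.

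## 4 Theory

### 4.1 Upper bounds

Our first result holds on the whole class.

**Theorem 1.** *For every $X\in\mathcal F$, with probability at least $1-1/(10p)$, the output of Algorithm 2 satisfies*
$$\|\hat X-X\|_F^2\le C\Big\{\prod_jr_j+L\sum_jr_js_j+L\Phi\Big\}\le CL(R_0+\Phi).$$

The proof identifies a good schedule. Give $\mathrm{Screen}_j$ the level $t_j$, omitting it if $t_j>r_j$, and give $\mathrm{Subspace}_j$ the level $r_j$. Then apply the operators in increasing order of level. The maximum in (1) accounts for the most expensive step.

The next result concerns the loadings and the exact statistical rate.

**Theorem 2.** *Let $X\in\mathcal F$ have $\min_j\lambda_j>0$. There is a constant $C_1=C_1(d)$ such that, with probability at least $1-1/(10p)$, Algorithm 3 has the following properties.*

*(a) For every $j$,*
$$\|\sin\Theta(\tilde U_j,U_j)\|^2\le CL(A+s_j)/\lambda_j^2.$$

*(b) If $\lambda_j^2\ge C_1L(A+s_j)$ for every $j$, then $\|\hat X-X\|_F^2\le CR_0$.*

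*(c) Under the condition of (b), every mode with $\lambda_j^2\ge C_1r_{-j}$ satisfies*
$$\|\sin\Theta(\hat U_j,U_j)\|_F^2\le C\{s_jr_j+s_j\log(ep_j/s_j)+L\}/\lambda_j^2.$$

Part (b) loses no logarithmic factor in the error. Its condition replaces $\prod_js_j$ by $s_j+\prod_i\min\{s_i,\sqrt{p_i}\}$, and it does not restrict the ranks.

### 4.2 Lower bounds

We now consider sequences of problems.

**Assumption 1.** The parameters are indexed by $n$ and are computable in time polynomial in $n$. Each of $\log p_j/\log n$, $\log s_j/\log n$ and $\log r_j/\log n$ has a finite limit.

An estimator is *efficient* if it is a randomized algorithm running in time polynomial in $n$. We use the hypergraphic planted clique conjecture (Zhang and Xia, 2018; Luo and Zhang, 2022) in the following form.

**Assumption 2.** Fix any $k\ge2$ and $\gamma\in(0,1/2)$. Under the null, each $k$-subset of $N$ vertices is a hyperedge independently with probability $1/2$. Under the alternative, a clique is also planted on a uniformly random set of $\lceil N^\gamma\rceil$ vertices. No randomized polynomial-time test has error probabilities summing to at most $1/3$ for all large $N$.

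**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and fix $\varepsilon>0$. No efficient estimator satisfies, for all large $n$,*
$$\inf_{X\in\mathcal F}\ \mathbb P\big\{\|\hat X-X\|_F^2\le n^{-\varepsilon}(R_0+\Phi)\big\}\ge0.9.$$

Theorems 1 and 3 determine the exponent of the efficient minimax error for every choice of dimensions, sparsities and ranks. To accommodate unequal modes, the reduction uses hypergraphs whose order may exceed $d$.

We next show that the signal condition of Theorem 2 is tight.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Suppose also that $s_i\ge2(r_i-1)$ for all $i$, and that $(r_1-1,\dots,r_d-1)$ is the Tucker rank of some tensor, possibly zero. Fix $\varepsilon>0$ and a mode $j$ with $\lim\log s_j/\log n>0$. No efficient estimator attains $\|\sin\Theta(\hat U_j,U_j)\|\le1/2$ with probability at least $0.9$, for all large $n$ and all $X\in\mathcal F$ with*
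$$\min_i\lambda_i^2\ge n^{-\varepsilon}(A+s_j).$$

The condition on the Tucker rank holds whenever the ranks are equal. We make no claim about the loading threshold for excluded ranks such as $(1,r,r)$, although Theorem 3 still covers them.

Theorem 4 also applies to tensor estimation. The leading $r_j$ left singular vectors of any $\hat X_{(j)}$ have $\sin\Theta$ error at most $2\|\hat X-X\|_F/\lambda_j$. Hence, in the setting of the theorem, if $A/R_0$ grows polynomially, no efficient estimator attains error $O(R_0)$ under the weaker condition $\min_i\lambda_i^2\ge n^{-\varepsilon}A$.

Our last result needs neither assumption.

**Theorem 5.** *For every integer $D\ge1$, there is a prior on $\mathcal F$ with $\mathbb E\|X\|_F^2\le\Phi$ such that every estimator $f$ whose entries are polynomials of degree at most $D$ satisfies*
$$\mathbb E\|f(Y)-X\|_F^2\ge c\,\Phi/D^{2d-2}.$$

For polylogarithmic degree, this matches the term $\Phi$ of Theorem 1 up to logarithmic factors.

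# Supplementary Materials

Section S.1 gives five lemmas, and Sections S.2–S.6 prove the theorems in order.

## S.1 Auxiliary lemmas

Lemma 1 records two known facts. Part (a) is Lemma 8.1 of Birgé (2001), and part (b) follows from Theorem II.13 of Davidson and Szarek (2001).

**Lemma 1.** *Let $y>0$.*

*(a) Let $\xi\sim N(\mu,I_M)$ and $\nu=\|\mu\|^2$. Each of the inequalities*
$$M+\nu-2\sqrt{(M+2\nu)y}\ \le\ \|\xi\|^2\ \le\ M+\nu+2\sqrt{(M+2\nu)y}+2y$$
*fails with probability at most $e^{-y}$. In particular, $\mathbb P(\chi^2_M>2M+3y)\le e^{-y}$.*

*(b) Let $G$ be a standard Gaussian $a\times b$ matrix, and let $h=\sqrt b+\sqrt{2y}$. With probability at least $1-2e^{-y}$, all unit vectors $v$ satisfy*
$$(\sqrt a-h)_+\le\|Gv\|\le\sqrt a+h.$$

We will combine (b) with the elementary inequality
$$(\sqrt a+h)^2-(\sqrt a-h)_+^2\le4h\sqrt a+h^2. \tag{S1}$$

Lemma 2 bounds the energy lost by screening.

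**Lemma 2.** *Let $B$ have size $m_1\times\cdots\times m_d$, with $m_i\le p_i$ and at most $s_i$ nonzero slices in each mode $i$. Run $\mathrm{Screen}_j$ on $B$ plus standard Gaussian noise. With probability at least $1-2^dpe^{-\ell}$, only nonzero slices of $B$ are kept, and*
$$\|(I-VV^\top)B_{(j)}\|_F^2\le20\,\ell\,s_j\prod_{i\ne j}\min\{s_i,\sqrt{m_i}\}.$$

*Proof.* There are at most $2^{d-1}p$ sections. Work on the event that Lemma 1(a), with $y=\ell$, holds for all of them. No section of a zero slice then exceeds (2).

Consider an $I$-section of a discarded slice, with signal energy $\nu$ and $M=M_I$ entries. Comparing (2) with the lower bound in Lemma 1(a) gives
$$\nu\le4\sqrt{M\ell}+2\ell+2\sqrt{2\nu\ell}\le4\sqrt{M\ell}+6\ell+\nu/2.$$
Hence $\nu\le20\ell\sqrt M$. The slice has at most $\prod_{i\in I}s_i$ nonzero $I$-sections, so its energy is at most
$$20\ell\prod_{i\in I}s_i\prod_{i\notin I\cup\{j\}}\sqrt{m_i}.$$
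Take $I=\{i\ne j:s_i\le\sqrt{m_i}\}$, and sum over the at most $s_j$ nonzero discarded slices. ∎

Lemma 3 gives the guarantee for the second operator. The comparison with an oracle run in its proof follows Ma (2013).

**Lemma 3.** *Let $B\in\mathbb R^{a\times b}$ have rank at most $r$ and at most $s$ nonzero rows. Let $B^{(k)}=B+G^{(k)}$, $k=1,2,3$, with independent standard Gaussian matrices $G^{(k)}$. With probability at least $1-Ca^2e^{-\ell}$, Algorithm 1 returns at most $r$ columns, and*
$$\|(I-VV^\top)B\|^2\le C\ell(\sqrt{ab}+s).$$

*Proof.* Steps 1 and 2 control the rows outside $S$ when $a>b$. Step 3 controls the rows in $S$ in both cases.

*Step 1.* Let $S^*$ be the set of nonzero rows of $B$. Consider an oracle run of the loop that may add only indices in $S^*$. It has at most $a+1$ rounds. Its vectors $v$ are functions of $B^{(1)}$ and $B^{(2)}_{S^*}$, so they are independent of the other rows of $G^{(2)}$. With probability at least $1-2a(a+1)e^{-\ell}$, none of those rows crosses the threshold in any oracle round. On this event the actual and oracle runs coincide by induction, and $S\subseteq S^*$.

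*Step 2.* Put $J=S^*\setminus S$ at termination. Suppose $J\neq\emptyset$, and let $v$ be the last vector computed. By Lemma 1(b), we may assume that
$$\|G^{(1)}_{S^*}\|,\ \|G^{(2)}_{S^*}\|\le g:=\sqrt s+\sqrt b+\sqrt{2\ell}.$$
No row was added in the last round, so $\|B_Jv\|\le\sqrt{2\ell s}+g$.

Let $G_0$ consist of the rows of $G^{(1)}$ outside $S^*$, and put $h=\sqrt b+\sqrt{2\ell}$. By Lemma 1(b) and (S1), we may assume that the values of $\|G_0u\|^2$ over unit vectors $u$ differ by at most $\delta=4h\sqrt a+h^2$. The vector $v$ maximizes $\|B^{(1)}_Ju\|^2+\|G_0u\|^2$. Therefore $\|B^{(1)}_J\|^2\le\|B^{(1)}_Jv\|^2+\delta$, and
$$\|B_J\|\le\|B_Jv\|+2g+\sqrt\delta\le\sqrt{2\ell s}+3g+\sqrt\delta.$$
Since $b\le\sqrt{ab}$, we obtain
$$\|B_{S^c}\|^2\le C\ell(\sqrt{ab}+s). \tag{S2}$$
This bound is trivial if $J=\emptyset$ or $a\le b$. In all cases, $m:=|S|$ satisfies $m\le\max\{s,\sqrt{ab}\}$.

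*Step 3.* Condition on $S$ and assume $m\ge1$. Write $G=G^{(3)}_S$ and $h'=\sqrt m+\sqrt{2\ell}$, and let $\Pi$ project onto the row space of $B_S$. That space has dimension at most $m$. With probability at least $1-4e^{-\ell}$,
$$\|G\Pi\|\le2h',\qquad(\sqrt b-h')_+\le\|G^\top u\|\le\sqrt b+h'\quad\text{for all unit }u.$$
The threshold in Algorithm 1 equals $\sqrt b+h'$. By Weyl's inequality, at most $r$ singular values exceed it.

Let $u\in\mathbb R^m$ be a unit vector orthogonal to the retained singular vectors, and put $z=\|B_S^\top u\|$. Then
$$(\sqrt b+h')^2\ge\|(B_S+G)^\top u\|^2\ge z^2-4h'z+(\sqrt b-h')_+^2.$$
Using (S1), we get $z^2\le C(h'^2+h'\sqrt b)\le C\ell(m+\sqrt{mb})\le C\ell(\sqrt{ab}+s)$. Adding (S2) proves the lemma. ∎

Lemma 4 converts $\Phi$ into a family of signals. A *profile* chooses, for each $j$, one pair $(n_j,w_j)$ from
$$(q_j,\min\{t_j,r_j\}),\qquad(s_j,r_j),\qquad(r_j,r_{\max}).$$
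Its *width* is $w=\lfloor\min_jw_j\rfloor$, and its *value* is $w\prod_j\sqrt{n_j}$.

**Lemma 4.** *The largest value of a profile lies in $[\Phi/2,\Phi]$. Every profile satisfies $w^2\le\min\{R_0,\prod_jn_j\}$. Moreover, $\mathcal F$ contains every sum of at most $w$ rank-one tensors whose $j$th factors are supported in $[n_j]$ and have at most $\sqrt{n_j}$ nonzero entries.*

*Proof.* We have $q_j\ge s_j\ge r_j$. Thus, for $1\le v\le r_{\max}$, $n_j(v)$ is the largest $n_j$ among the pairs with $w_j\ge v$. It follows that $\Phi$ is the maximum of $(\min_jw_j)\prod_j\sqrt{n_j}$ over profiles. Rounding down loses at most a factor of two. The second claim follows from $w^2\le r_{\max}^2\le\prod_jr_j$.

For the last claim, fix a mode $j$. With the first pair, the sum has rank at most $w\le r_j$ and at most $w\sqrt{q_j}\le t_j\sqrt{q_j}=s_j$ nonzero slices. With the second, it has rank at most $w\le r_j$ and is supported in $[s_j]$. With the third, it is supported in $[r_j]$, which gives both constraints. ∎

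Lemma 5 turns a planted clique into one hidden spike with prescribed mode sizes. The conversion of edges to Gaussian variables is a version of those in Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).

**Lemma 5.** *Let $n_1,\dots,n_d$ be positive integer sequences with $\log n_j/\log n\to\nu_j<\infty$ and $\sum_j\nu_j>0$. Fix $\eta>0$. There are constants $h,k,\gamma,C_*$, with $k\ge2$ and $0<\gamma<1/2$, and a randomized polynomial-time map with the following properties for large $N$ and $n=N^h$.*

*The map sends a $k$-uniform hypergraph on $N$ vertices to two tensors $T,T'$ of size $m_1\times\cdots\times m_d$. Here $m_j\le n_j$, and $m_j\to\infty$ if $\nu_j>0$. Up to $o(1)$ in total variation, $(T,T')$ has the law of $(Z,Z')$ under the null of Assumption 2, and of $(H+Z,H+Z')$ under the alternative. The tensors $Z,Z'$ are standard Gaussian, and $H,Z,Z'$ are independent. The tensor $H$ has rank one, can be sampled efficiently, and satisfies:*

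*(a) its $j$th factor has at most $\sqrt{n_j}$ nonzero entries;*

*(b) $\theta\le\|H\|_F^2\le C_*\theta$, for a deterministic $\theta$ with $n^{-\eta}\prod_j\sqrt{n_j}\le\theta\le\prod_j\sqrt{m_j}$;*

*(c) $\mathbb E\langle H,H'\rangle^2\le C_*^2\theta^2/\prod_jm_j$ for an independent copy $H'$.*

*Proof.* *Step 1: grouping modes.* Put $k_j=\max\{0,\lceil h\nu_j\rceil-1\}$ and $k=\sum_jk_j$. Choose the integer $h$ large and $\gamma<1/2$ close to $1/2$, so that $k\ge2$, $k_j\ge1$ whenever $\nu_j>0$, and
$$\gamma k/h>\tfrac12\sum_j\nu_j-\eta. \tag{S3}$$
This is possible because $k/h\ge\sum_j\nu_j-d/h$.

Take $k$ disjoint vertex sets of size $N_0=\lfloor N/k\rfloor$, and form the array of indicators of hyperedges with one vertex in each set. Merge its modes into groups of sizes $k_1,\dots,k_d$. The result has dimensions $m_j=N_0^{k_j}\le n_j$. Under the null its entries are independent fair bits. Under the alternative, given the clique, they equal one on a product set $K_1\times\cdots\times K_d$ and are independent fair bits elsewhere.

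Let $\kappa=\lceil N^\gamma\rceil$. By Chebyshev's inequality, with probability $1-o(1)$ each vertex set contains at least $\kappa/(2k)$ clique vertices. Condition on this event. Then
$$(\kappa/2k)^{k_j}\le|K_j|\le\kappa^{k_j}\le\sqrt{m_j}. \tag{S4}$$

*Step 2: Gaussian entries.* Let $\varphi$ be the standard normal density, and set
$$\mu=1/\log n,\qquad J=\{z:|z-\mu/2|\le(\log2)/\mu\},\qquad\psi(z)=(e^{\mu(z-\mu/2)}-1)\mathbf 1_J(z).$$
We have $|\psi|\le1$, and the reflection $z\mapsto\mu-z$ shows that $\int\varphi\psi=0$. So $f_\pm=\varphi\,(1\pm\psi)$ are densities. Replace each one in the array by a draw from $f_+$, and each zero by a draw from $f_-$. A fair bit becomes exactly standard normal. The density $f_+$ agrees with $\varphi(\cdot-\mu)$ on $J$, so its total variation distance from $N(\mu,1)$ is $n^{-\omega(1)}$. There are only polynomially many entries.

*Step 3: symmetrizing and splitting.* Apply an independent uniform signed permutation to each mode, obtaining $T_0$. Output $(T_0+G)/\sqrt2$ and $(T_0-G)/\sqrt2$, where $G$ is a new standard Gaussian tensor. This gives the stated laws, with $H$ a signed and permuted copy of $(\mu/\sqrt2)\mathbf 1_{K_1}\circ\cdots\circ\mathbf 1_{K_d}$.

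Take $\theta=(\mu^2/2)(\kappa/2k)^k$ and $C_*=(2k)^k$. Then (a) and (b) follow from (S3) and (S4). By the symmetrization, the second-moment matrix of the vectorization of $H$ is $(\mathbb E\|H\|_F^2/\prod_jm_j)I$, which gives (c). Both $f_\pm$ and the conditioned clique can be sampled by rejection, with acceptance probability at least $1/2$. Stopping each loop after $n$ trials changes the laws negligibly. ∎

## S.2 Proof of Theorem 1

We bound the energy lost at each step of one schedule, add the losses, and then account for the choice among schedules. All lemmas are applied conditionally on the copies already used. Given those copies, a fresh $Y_W$ equals $X_W$ plus standard Gaussian noise. The total failure probability is at most $Cp^2e^{-\ell}$, which is at most $1/(10p)$ for large $C_0$.

*Step 1.* Use the schedule described after Theorem 1, placing screening operators first in case of ties. All levels lie in $[1,r_{\max}]$. On the events of Lemmas 2 and 3, $m_i\le s_i$ after $\mathrm{Screen}_i$, and $m_i\le r_i$ after $\mathrm{Subspace}_i$. Compression never increases a rank, and compressing one mode preserves the zero slices of the others. Hence $X_W$ always has rank at most $r_i$ and at most $s_i$ nonzero slices in mode $i$.

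The loss of a step on mode $j$ is the decrease in $\|X_W\|_F^2$, which equals $\|(I-VV^\top)(X_W)_{(j)}\|_F^2$. When a step of level $w$ begins, all steps of smaller level are complete. The definition of $n_i(w)$ therefore gives
$$\min\{s_i^2,m_i\}\le n_i(w)\quad\text{for all }i.$$

If the step is $\mathrm{Screen}_j$, then $w=t_j\le r_j$, so $s_j=w\sqrt{n_j(w)}$. By Lemma 2, its loss is at most
$$20\ell\,w\prod_i\sqrt{n_i(w)}\le20\ell\,\Phi.$$

If the step is $\mathrm{Subspace}_j$, then $w=r_j$. Every mode with $s_i^2\le p_i$ has $t_i=1$ and has already been screened, so $m_i\le s_i\le q_i$. Every other mode has $m_i\le p_i=q_i$. Together with the completed steps of smaller level, this gives $m_i\le n_i(w)$ for all $i$. The residual has rank at most $r_j$, so Lemma 3 bounds the loss by
$$C\ell\,r_j\Big(\prod_i\sqrt{m_i}+s_j\Big)\le C\ell(\Phi+r_js_j).$$

*Step 2.* Let $\hat X^*$ be the candidate of this schedule. By orthogonality,
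$$\|\hat X^*-X\|_F^2=\big(\|X\|_F^2-\|X_W\|_F^2\big)+\|Z_W\|_F^2,$$
where $Z$ is the noise of copy $6d+1$. The first term is the sum of the losses. The second is conditionally chi-square with at most $\prod_jr_j$ degrees of freedom. If the run stopped early, the second term is absent. Thus
$$\|\hat X^*-X\|_F^2\le C\ell\Big(\Phi+\sum_jr_js_j\Big)+2\prod_jr_j+3\ell.$$

*Step 3.* Let $Z'$ be the noise of the last copy. It is independent of the candidates, whose number depends only on $d$. We may therefore assume that $\langle Z',\hat X'-\hat X^*\rangle\le\sqrt{2\ell}\,\|\hat X'-\hat X^*\|_F$ for every candidate $\hat X'$. Put $\delta=\|\hat X-X\|_F$ and $\delta_*=\|\hat X^*-X\|_F$. The selection rule gives $\delta^2\le\delta_*^2+2\sqrt{2\ell}(\delta+\delta_*)$. Hence $\delta\le\delta_*+2\sqrt{2\ell}$, and the theorem follows. ∎

## S.3 Proof of Theorem 2

We treat the initial loadings, the refinement, and the final errors in turn. Conditioning and failure probabilities are handled as in Section S.2.

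*Step 1.* Each screened mode has $s_j=\sqrt{q_j}$, so by Lemma 2 each screening loses at most $20\ell A$. Thus $X'=X\times_1W_1W_1^\top\cdots\times_dW_dW_d^\top$ satisfies $\|X-X'\|_F^2\le20d\ell A$. Afterwards $m_i\le q_i$ for every $i$. Lemma 3 gives
$$\|(I-\tilde U_j\tilde U_j^\top)X'_{(j)}\|^2\le C\ell(A+s_j),$$
since completing the basis cannot increase the left side. If some $W_i$ is empty, then $X'=0$ and the bound is trivial. By the triangle inequality, the same bound holds for $X_{(j)}$. Dividing by $\lambda_j^2$ proves (a).

*Step 2.* Under the condition of (b), with $C_1$ large, all singular values of every $U_i^\top\tilde U_i$ are at least $1/2$. Fix $j$, and put $B=X_{(j)}\tilde U_{-j}$ and $U_{-j}=\bigotimes_{i\ne j}U_i$. Since $X_{(j)}=X_{(j)}U_{-j}U_{-j}^\top$,
$$X_{(j)}=B\,(U_{-j}^\top\tilde U_{-j})^{-1}U_{-j}^\top,\qquad\|(U_{-j}^\top\tilde U_{-j})^{-1}\|\le2^{d-1}. \tag{S5}$$

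The matrix in step 3 of Algorithm 3 is $\tilde U_j^\top B+E$, where $E$ is a standard Gaussian $r_j\times r_{-j}$ matrix. The choice of $Q_j$ gives
$$\tilde U_j^\top B(I-Q_jQ_j^\top)=-E(I-Q_jQ_j^\top).$$
The columns of $B$ lie in the span of $U_j$, on which $\tilde U_j^\top$ shrinks lengths by at most a factor of two. By Lemma 1,
$$\|B(I-Q_jQ_j^\top)\|_F^2\le C\Big(\prod_ir_i+\ell\Big),\qquad\|B(I-Q_jQ_j^\top)\|^2\le C(r_{-j}+\ell). \tag{S6}$$

The matrix in step 4 is $BQ_j+E'$, with $E'$ standard Gaussian. The matrix $F_j$ is its best approximation with at most $s_j$ nonzero rows, and $BQ_j$ also has at most $s_j$ nonzero rows. Hence $\|F_j-BQ_j\|_F^2\le2\langle E',F_j-BQ_j\rangle$, where the difference has at most $2s_j$ nonzero rows. By Cauchy–Schwarz, Lemma 1(a) and a union bound,
$$\|F_j-BQ_j\|_F^2\le8\max_{|S|=s_j}\|E'_S\|_F^2\le C\{s_jr_j+s_j\log(ep_j/s_j)+\ell\}. \tag{S7}$$

*Step 3.* Let $P_j=\hat U_j\hat U_j^\top$. Because $(I-P_j)F_j=0$, the bound (S7) also holds for $\|(I-P_j)BQ_j\|_F^2$. We have $L\le\sum_js_j\log(ep_j/s_j)$, so (S5)–(S7) give $\|(I-P_j)X_{(j)}\|_F^2\le CR_0$. The projections on different modes commute, and hence
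$$\|X-X\times_1P_1\cdots\times_dP_d\|_F^2\le\sum_j\|(I-P_j)X_{(j)}\|_F^2.$$
The projected noise in step 5 has squared norm at most $2\prod_jr_j+3\ell$. This proves (b).

For (c), (S5) shows that the $r_j$th singular value of $B$ is at least $2^{1-d}\lambda_j$. By (S6), that of $BQ_j$ is at least $2^{-d}\lambda_j$ when $C_1$ is large. Thus $BQ_j$ has the same column space as $U_j$, and
$$\|(I-P_j)U_j\|_F\le2^d\|(I-P_j)BQ_j\|_F/\lambda_j.$$
An application of (S7) gives (c). ∎

## S.4 Proof of Theorem 3

Suppose such an estimator exists, and put $\rho=n^{-\varepsilon}(R_0+\Phi)$. We first handle the case where the statistical term is large enough. In the other case we construct a test for planted clique and bound its errors. By Assumption 1 and Lemma 4, the limit $\zeta=\lim\log(\Phi/R_0)/\log n$ exists.

*Step 1.* Suppose $\zeta\le\varepsilon/2$. The class $\mathcal F$ contains all tensors supported in $[r_1]\times\cdots\times[r_d]$. It also contains all tensors whose $j$th unfolding is supported on the first $s_j$ rows and on $r_j$ fixed columns indexed within $\prod_{i\ne j}[r_i]$. So it contains a coordinate subspace of dimension
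$$M=\max\Big\{\prod_jr_j,\ \max_jr_js_j\Big\}=R_0\,n^{-o(1)},$$
and $\rho/M\to0$.

Under the prior $N(0,\tau^2I)$ on this subspace, the posterior is Gaussian with covariance $\tau^2(1+\tau^2)^{-1}I$. A ball of given radius has the largest posterior mass when centered at the posterior mean. Letting $\tau\to\infty$, the worst-case success probability of any estimator is at most $\mathbb P(\chi_M^2\le\rho)\le(e\rho/M)^{M/2}\to0$. This is a contradiction.

*Step 2.* Suppose $\zeta>\varepsilon/2$. Among the $3^d$ profiles, fix one whose value has the largest limiting exponent. Then $w\prod_j\sqrt{n_j}=\Phi n^{-o(1)}$. Since $w^2\le R_0$, we have $\prod_j\sqrt{n_j}\ge n^{\varepsilon/2}w$ for large $n$. Apply Lemma 5 with $\eta=\varepsilon/4$. For large $n$,
$$n^{\varepsilon/4}w\le\theta\le\prod_j\sqrt{m_j},\qquad\rho\le n^{-\varepsilon/2}w\theta. \tag{S8}$$

Given a hypergraph, compute $T$ and $T'$, and pad them with independent standard normal entries to size $p_1\times\cdots\times p_d$. Draw independent copies $H_2,\dots,H_w$ of $H$, padded with zeros, and let $X'$ be their sum. Compute
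$$\hat H=\hat X(T+X')-X',$$
and declare a clique if $\langle\hat H,T'\rangle>3\|\hat H\|_F$. The test runs in polynomial time. At a cost of $o(1)$, we analyze it under the ideal laws of Lemma 5.

Under the null, $T'$ is standard Gaussian and independent of $\hat H$. The error probability is therefore less than $0.01$.

*Step 3.* Under the alternative, write $H_1$ for the hidden spike and $X=H_1+\cdots+H_w$. By Lemmas 4 and 5(a), $X\in\mathcal F$. Put $\Delta=\hat X(X+Z)-X$, so that $\hat H=H_1+\Delta$. The event $\mathcal E=\{\|\Delta\|_F^2\le\rho\}$ has probability at least $0.9$.

Let $\Gamma$ be the Gram matrix of $H_1,\dots,H_w$. Bound its off-diagonal part by its Frobenius norm. Lemma 5(b), Lemma 5(c) and (S8) then give
$$\mathbb E\|\Gamma\|\le C_*\theta+\frac{wC_*\theta}{\prod_j\sqrt{m_j}}\le2C_*\theta.$$
The spikes are independent and identically distributed, and $\Delta$ depends on them only through their sum. Therefore
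$$\mathbb E\big[\langle\Delta,H_1\rangle^2\mathbf 1_{\mathcal E}\big]=\frac1w\,\mathbb E\Big[\sum_{i=1}^w\langle\Delta,H_i\rangle^2\mathbf 1_{\mathcal E}\Big]\le\frac{\rho\,\mathbb E\|\Gamma\|}{w}\le2C_*n^{-\varepsilon/2}\theta^2.$$
By Markov's inequality, with probability at least $0.9-o(1)$, the event $\mathcal E$ holds and $|\langle\Delta,H_1\rangle|\le\theta/2$. In that case, by (S8),
$$\langle\hat H,H_1\rangle\ge\theta/2,\qquad\|\hat H\|_F\le\sqrt{C_*\theta}+\sqrt\rho=o(\theta).$$
Given $\hat H$ and $H_1$, the variable $\langle\hat H,T'\rangle/\|\hat H\|_F$ is then normal with variance one and a mean that tends to infinity. The test errs with probability at most $0.1+o(1)$.

The two error probabilities sum to less than $1/3$ for all large $N$, contradicting Assumption 2. ∎

## S.5 Proof of Theorem 4

Suppose such an estimator exists. We first reduce to estimating one factor of a spike. We then treat separately the cases in which $s_j$ or $A$ dominates.

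*Step 1.* By hypothesis, some tensor of size $(r_1-1)\times\cdots\times(r_d-1)$ has unfoldings of full row rank. A Gaussian tensor of that size then has the same property almost surely. Draw one, and scale it so that all nonzero singular values of its unfoldings are at least $\sqrt{A+s_j}$. Place it on the last $r_i-1$ coordinates of each mode, and call the result $X_0$. If all ranks equal one, set $X_0=0$.

Let $H$ be a rank-one tensor with $\|H\|_F^2\ge n^{-\varepsilon}(A+s_j)$. Suppose its $i$th factor is supported in $[m_i]$, where $m_i\le p_i-r_i+1$, and has at most $s_i-r_i+1$ nonzero entries. The unfoldings of $H$ and $X_0$ occupy disjoint rows and columns. So $X=X_0+H$ satisfies the conditions of the theorem.

Let $u$ be the normalized $j$th factor of $H$, and let $\Pi$ project onto the first $m_j$ coordinates. Let $\hat u$ be a leading left singular vector of $\Pi\hat U_j$, chosen in the range of $\Pi$. Suppose $\|\sin\Theta(\hat U_j,U_j)\|\le1/2$. Then $\|\Pi\hat U_j\|\ge\|\hat U_j^\top u\|\ge\sqrt3/2$. Also $\|(\Pi-uu^\top)\hat U_j\|\le1/2$, because $\Pi-uu^\top$ projects onto a space orthogonal to $U_j$. It follows that
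$$\|(I-uu^\top)\hat u\|\le1/\sqrt3,\qquad\text{that is,}\qquad\langle\hat u,u\rangle^2\ge2/3. \tag{S9}$$

*Step 2.* Suppose $\lim\log(s_j/A)/\log n\ge0$. Put $b=m_j=s_j-r_j+1\ge s_j/2$ and $\lambda^2=n^{-\varepsilon}(A+s_j)$. Then $b\to\infty$ and $\lambda^2=o(b)$. Draw $u$ uniformly from $\{\pm b^{-1/2}\}^b$. Let $H$ have norm $\lambda$, factor $u$ in mode $j$, and the first coordinate vector in every other mode.

Let $\mathbb P$ be the joint law of $u$, $X_0$ and the data. Let $\mathbb Q$ be the same law with $H$ omitted from the data. The Kullback–Leibler divergence of $\mathbb P$ from $\mathbb Q$ is $\lambda^2/2$. The event (S9) has $\mathbb P$-probability at least $0.9$. Under $\mathbb Q$, the vectors $\hat u$ and $u$ are independent, so Hoeffding's inequality bounds its probability by $2e^{-b/3}$. The data processing inequality gives
$$0.9\,(b/3-\log2)\le\lambda^2/2+\log2,$$
which fails for large $n$.

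*Step 3.* Otherwise $s_j\le A$ for large $n$. Apply Lemma 5 with
$$n_i=\min\{p_i-r_i+1,\ (s_i-r_i+1)^2\}\in[q_i/4,\,q_i],\qquad\eta=\varepsilon/2.$$
The resulting $H$ meets the requirements of Step 1 for large $n$, and $m_j\to\infty$.

Pad $T$ and $T'$ with noise, and compute $\hat u$ from $X_0+T$. Next apply a uniform signed permutation $\Sigma$ to the first $m_j$ mode-$j$ slices of $T'$. Add $X_0$, compute the vector of Step 1, and multiply it by $\Sigma^{-1}$ to obtain $\hat u'$. Declare a clique if $|\langle\hat u,\hat u'\rangle|\ge1/3$.

Under the alternative, both vectors satisfy (S9) with probability at least $0.8-o(1)$. In that case $|\langle\hat u,\hat u'\rangle|\ge2/3-1/3=1/3$.

Under the ideal null law, the two inputs to the estimator are jointly independent of $\Sigma$. Thus $\mathbb E\langle\hat u,\hat u'\rangle^2=1/m_j$, and the test errs with probability $o(1)$. The error probabilities sum to at most $0.2+o(1)$, contradicting Assumption 2. ∎

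## S.6 Proof of Theorem 5

We first bound low-degree tests for one spike. We then turn an estimator of a sum of spikes into such a test.

We use the following consequence of Kunisky, Wein and Bandeira (2019, Theorem 2.6). Let $\xi,\xi'$ be independent copies of a bounded random vector, and let $G$ be an independent standard Gaussian vector. Every polynomial $g$ of degree at most $D'$ satisfies
$$\{\mathbb Eg(\xi+G)\}^2\le\mathbb Eg(G)^2\sum_{i=0}^{D'}\frac{\mathbb E\langle\xi,\xi'\rangle^i}{i!}. \tag{S10}$$

*Step 1.* Take a profile of value at least $\Phi/2$, and put $k_j=\lfloor\sqrt{n_j}\rfloor$. Divide $[k_j^2]$ into $k_j$ blocks of size $k_j$. Independently in each block, give one uniformly chosen coordinate a uniform sign, and set the others to zero. Call the resulting vector $u_j$. With independent $u_1,\dots,u_d$, define
$$H=\mu\,u_1\circ\cdots\circ u_d,\qquad\mu^2=\frac1{4(D+1)^{d-1}},\qquad\theta=\|H\|_F^2=\mu^2\prod_jk_j.$$

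The inner product $O_j$ of two independent copies of $u_j$ is symmetric, and
$$\mathbb E\cosh O_j=\{1+(\cosh1-1)/k_j\}^{k_j}\le2.$$
So its odd moments vanish, and $\mathbb EO_j^i\le2\cdot i!$ for even $i$. For $\xi=(H,H)$ and $D'=D+1$, the sum in (S10) is at most
$$1+2^d\sum_{i=2}^{D+1}(2\mu^2i^{d-1})^i\le1+2^{d-1}\le2^d. \tag{S11}$$

*Step 2.* Let $H_1,\dots,H_w$ be independent copies of $H$. Put $X^+=\sum_{i=1}^wH_i$ and $X^-=X^+-H_1$. The prior is the equal mixture of the laws of $X^+$ and $X^-$. It is supported on $\mathcal F$ by Lemma 4. The spikes have mean zero, so the mean energy of the prior is at most $\mathbb E\|X^+\|_F^2=w\theta\le\Phi$.

Let $\rho$ be the risk of $f$ under this prior. Its risk under either component is at most $2\rho$. Given $X^-$, the function
$$g(T,T')=\langle f(T+X^-)-X^-,\,T'\rangle$$
is a polynomial of degree at most $D+1$. For independent standard Gaussian tensors $Z$ and $Z'$,
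$$\mathbb Eg(Z,Z')^2=\mathbb E\|f(X^-+Z)-X^-\|_F^2\le2\rho.$$
Put $\Delta=f(X^++Z)-X^+$. Exchangeability and Cauchy–Schwarz give
$$\mathbb Eg(H_1+Z,H_1+Z')=\theta+\mathbb E\langle\Delta,H_1\rangle=\theta+\frac{\mathbb E\langle\Delta,X^+\rangle}{w}\ge\theta-\sqrt{2\rho\theta/w}.$$

*Step 3.* Apply (S10) and (S11) conditionally on $X^-$, and then use Jensen's inequality. We obtain
$$\theta\le\sqrt{2\rho\theta/w}+2^{d/2}\sqrt{2\rho},$$
so $\rho\ge c\min\{w\theta,\theta^2\}$. Finally, $\theta\ge cD^{1-d}\prod_j\sqrt{n_j}$, and $\prod_j\sqrt{n_j}\ge w$ by Lemma 4. Therefore
$$\rho\ge cD^{2-2d}\,w\prod_j\sqrt{n_j}\ge cD^{2-2d}\,\Phi.\qquad∎$$
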